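# Heave resonance of a drillstring with weak tension-dependent friction: square waves and an inverse-square law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a curved well, the force pressing a drillstring against the wall grows with its axial stress, so dry friction might be expected to limit resonance as a linear damper does. This paper shows that it is an order weaker. The structural part of the drilling model of Romano and Aamo is considered with constant curvature, frozen hydraulics, negligible static contact load, and friction in its Coulomb (stiff-bristle) limit. Let $\kappa$ be the product of the friction coefficient and the total bend angle, and let the viscous coefficient be $b=\beta\kappa^2$ with $\beta\ge0$ fixed. For a string started from rest under sinusoidal heave at its fundamental frequency, the response is determined as $\kappa\to0$, uniformly for all times. It is a square wave whose amplitude, relative to the heave velocity, saturates at $4/[\pi(b+\kappa^2/12)]$. Without viscous drag this is $48/(\pi\kappa^2)$, whereas equivalent viscous damping predicts $\pi^2/(2\kappa)$. With the rig fixed and no static load, the fundamental mode retains asymptotically one half of its energy between times $\kappa^{-1}$ and $\kappa^{-2}$, up to logarithmic factors. Over finite horizons, both results extend to sufficiently stiff bristle dynamics with sufficiently small regularisation.

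**Keywords:** Drilling systems; capstan friction; resonance; equivalent viscous damping; semilinear hyperbolic systems

## 1 Introduction

The heave of a floating rig sends axial waves down the drillstring, and the resulting motion of the bit generates surge and swab pressures [2, 3]. Romano and Aamo [1] recently coupled these waves to distributed *friction with bristle dynamics* (FrBD) [4]. They obtained well-posedness results and a sufficient small-gain condition for stability, and studied the harmonic gains numerically. In their model, as in torque-and-drag analysis [5, 6], the contact load includes the product of tension and curvature. The friction bound therefore oscillates with the wave that it damps.

For a single oscillator, the effect of such a law is classical. Constant Coulomb friction cannot bound a sufficiently strong resonance [7]. Friction proportional to the elastic force, known as Reid damping [8, 9], dissipates a fixed fraction of the energy per cycle. When weak, it is well described by Jacobsen's equivalent viscous damping [10], and the resonant amplitude is inversely proportional to the friction coefficient. Continuous structures with frictional supports have been treated by multi-mode and harmonic-balance methods [11, 12]. Rigorous work on strings with distributed dry friction has concentrated on friction bounds independent of the stress, addressing well-posedness, control, and finite-time stopping [13, 14].

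This leaves a basic question about the model in [1], which does not seem to have been asked: *how high is the heave resonance when it is limited by the tension-dependent friction?* That friction dissipates at a rate proportional to $|\sigma v|$, where $\sigma$ is the dynamic stress and $v$ the velocity. For a standing square wave, $\sigma v$ vanishes identically. The answer thus depends on whether a sinusoidally driven string finds this lossless waveform, and on how closely it approaches it.

The present paper answers the question for weak friction, under the simplifications of Sect. 2. Three results are obtained.

1. Friction itself turns the sinusoidal response into a square wave.
2. The remaining loss is of second order and can be computed, which gives the entire resonant transient and its saturation level (Theorem 3.1).
3. A free fundamental mode loses half of its energy and then, for a long time, almost no more (Theorem 3.2).

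Some of the ingredients have known counterparts. Averaging along characteristics is classical, and produces square velocity waves in self-excited strings [15]. The first-order dynamics found below is a one-dimensional aggregation equation [16] for the logarithm of the amplitude. The second-order dynamics resembles the sandpile models of [17, 18]. These connections guided the analysis, but none of the results in [15–18] is used.

Section 2 introduces the model, Sect. 3 states the results, and Sect. 4 concludes. The proofs are collected in Appendix A.

### Notation

Throughout, $\ell\triangleq\ln(1/\kappa)$, and $o(1)$ refers to $\kappa\to0$. Unless stated otherwise, constants depend only on $\beta$, and $\kappa$ is sufficiently small. For a function of two variables, $g^*(p,q)\triangleq g(q,p)$, and $g$ is *antisymmetric* if $g^*=-g$. A set $G\subset[0,1]$ has measure $|G|$ and complement $G^c$, and $\langle g\rangle_G$ is the average of $g$ over $G$. The set-valued sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}0=[-1,1]$, whereas $\operatorname{sgn}0=0$.

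## 2 Model

### 2.1 Drillstring dynamics

The starting point is the structural subsystem of [1, Sect. 2], for a string of length $L_{\rm s}$, density $\rho_{\rm s}$, sound speed $c$, and constant cross-section $A_{\rm s}$. The friction coefficient $\mu$ is constant, and the inclination increases linearly by a total angle $\Theta$. The fluid is frozen in its hydrostatic state and acts only through laminar drag.

Time is measured in units of $L_{\rm s}/c$, and velocity in units of a reference value $V$. The deviation $\sigma$ of the stress from its frictionless static value is measured in units of $\rho_{\rm s}cV$. For $z\in(0,1)$, this gives

$$
\partial_t\sigma=\partial_zv,\qquad \partial_tv=\partial_z\sigma-bv+|a(z)+\kappa\sigma|\,f. \tag{1}
$$

Here, $\kappa\triangleq\mu\Theta$ is the *capstan exponent*, $b\ge0$ is the viscous coefficient, and $f$ is the friction force per unit load, divided by $\mu$. The term $a=\mu L_{\rm s}F_{\rm n}^\star/(\rho_{\rm s}A_{\rm s}cV)$ represents the static contact load $F_{\rm n}^\star$, and vanishes for a neutrally buoyant string.

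The absolute value in Eq. (1) allows contact with either side of the wall, as in [5]. It agrees with the load in [1] wherever the latter is nonnegative.

### 2.2 Friction dynamics

With $|v|_\varepsilon=\sqrt{v^2+\varepsilon}$ and positive constants $\varepsilon,k,c_i,\tau_i$, the FrBD law with finitely many dissipative branches reads

$$
\partial_tf=-k\Bigl(|v|_\varepsilon f+v+\sum_i\partial_tx_i\Bigr),\qquad \partial_tx_i=-\frac{x_i}{\tau_i}+\frac{f}{c_i}. \tag{2}
$$

Its stiff, unregularised limit is the Coulomb law

$$
f\in-\operatorname{Sgn}v. \tag{3}
$$

### 2.3 Boundary conditions

The rig velocity is prescribed and the bit is off bottom:

$$
v(0,t)=U(t),\qquad \sigma(1,t)=0. \tag{4}
$$

The fundamental period is then $4$. Two problems are considered, labelled by $\gamma\in\{0,1\}$.

- **Forced problem** ($\gamma=1$): $U(t)=\sin(\pi t/2)$ and $v(\cdot,0)=\sigma(\cdot,0)=0$.
- **Free problem** ($\gamma=0$): $U=0$, $a=0$, $v(z,0)=\sin(\pi z/2)$, and $\sigma(\cdot,0)=0$.

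**Assumption 2.1.** *The viscous coefficient is $b=\beta\kappa^2$ with $\beta\ge0$ fixed, and $a$ is Lipschitz with $|a|\le\kappa^2$.*

## 3 System in Riemann variables and theoretical analysis

### 3.1 System in Riemann variables

The variables $w^\pm=v\mp\sigma$ satisfy $(\partial_t\pm\partial_z)w^\pm=-bv+|a+\kappa\sigma|f$. The characteristic that leaves the rig at time $2\xi$, reflects at the bit, and returns at time $2\xi+2$ is called the *ray* $\xi$. Two rays with $|\xi-\eta|\le1$ cross at

$$
z=1-|\xi-\eta|,\qquad t=1+\xi+\eta .
$$

Let $W(\xi,\eta)$ be the value carried there by the ray $\xi$, namely $w^+$ if $\eta\le\xi$ and $w^-$ if $\eta\ge\xi$. Then $2v=W+W^*$ and $2|\sigma|=|W-W^*|$. Under Assumption 2.1, Eqs. (1), (3), and (4) give

$$
\partial_\eta W=-\tfrac\kappa2(W-W^*)\chi-\tfrac b2(W+W^*)+O(\kappa^2), \tag{5a}
$$

$$
W(\xi,\xi-1)=-W(\xi-1,\xi)+2U(2\xi), \tag{5b}
$$

where $\chi\triangleq-f\operatorname{sgn}(W-W^*)$ is antisymmetric and belongs to $\operatorname{Sgn}(|W|-|W^*|)$.

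Fix a phase origin $\theta_0$, equal to zero until stated otherwise, and put $W_0(\xi,\eta)\triangleq W(\theta_0+\xi,\theta_0+\eta)$. The $n$-th round trip, or *cycle*, is described by two functions of $(p,q)\in[0,1]^2$:

$$
B_n(p,q)\triangleq\begin{cases}(-1)^{n-1}W_0(n-1+p,\,n+q),&q<p,\\ (-1)^nW_0(n+p,\,n-1+q),&q>p,\end{cases}
$$

$$
A_n(p,q)\triangleq(-1)^nW_0(n+p,\,n+q).
$$

By Eq. (5a), they satisfy

$$
\partial_qB_n=-\tfrac\kappa2(B_n+B_n^*)\chi_B-\tfrac b2(B_n-B_n^*)+O(\kappa^2),\qquad q\ne p, \tag{6a}
$$

$$
\partial_qA_n=-\tfrac\kappa2(A_n-A_n^*)\chi_A-\tfrac b2(A_n+A_n^*)+O(\kappa^2), \tag{6b}
$$

with antisymmetric $\chi_B\in\operatorname{Sgn}(|B_n|-|B_n^*|)$ and $\chi_A\in\operatorname{Sgn}(|A_n|-|A_n^*|)$. Define the *profile* $X_n\triangleq B_n(\cdot,0)$ and the forcing $h(p)\triangleq2\gamma\sin\pi(p+\theta_0)$. The pieces are joined by

$$
B_n(p,p^+)=B_n(p,p^-)+h(p),\qquad A_n(\cdot,0)=B_n(\cdot,1),\qquad X_{n+1}=A_n(\cdot,1). \tag{6c}
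$$

A square wave corresponds to a constant profile. For such a wave, $v=0$ in the region described by $B_n$, and $\sigma=0$ in the region described by $A_n$.

### 3.2 Theoretical analysis

#### 3.2.1 Well-posedness

**Proposition 3.1 (Well-posedness and stiff limit).** *Let $a$, $U$, and the initial data be Lipschitz, with $v(0,0)=U(0)$ and $\sigma(1,0)=0$. Then Eqs. (1), (3), and (4) admit a unique global, locally Lipschitz solution $(\sigma,v)$. It is the locally uniform limit of the FrBD solutions with the same data and zero initial friction states, as first $k,c_i\to\infty$ and then $\varepsilon\to0$.*

*Proof.* See Appendix A.1. ∎

#### 3.2.2 Forced and free response

The analysis rests on the following description of one cycle. Set $M_n\triangleq\max|X_n|$ and $d_n\triangleq3+5\kappa M_n$.

**Lemma 3.1 (One cycle).** *Under Assumption 2.1, $A_n(p,q)$ and $B_n(p,q)$ differ from $X_n(p)$ by at most $d_n$. Moreover,*

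$$
X_{n+1}=(1-\kappa r_n)X_n+h+O(\kappa d_n),\qquad r_n(p)\triangleq\int_0^1\varrho_n(p,q)\,\mathrm dq, \tag{7}
$$

*where $\varrho_n$ is antisymmetric and $|\varrho_n|\le1$. Whenever $|X_n(p)|$ and $|X_n(q)|$ differ by more than $2d_n$,*

$$
\varrho_n(p,q)=\operatorname{sgn}\bigl(|X_n(p)|-|X_n(q)|\bigr). \tag{8}
$$

*Proof.* See Appendix A.2. ∎

Friction therefore attenuates the rays whose modulus exceeds the median and amplifies those below it. The main result follows this process to saturation.

**Theorem 3.1 (Resonant response).** *Consider the forced problem with the Coulomb law (3), under Assumption 2.1, and define*

$$
\Psi(s)\triangleq\frac{48}{\pi(1+12\beta)}\Bigl(1-\mathrm e^{-(1+12\beta)s/24}\Bigr).
$$

*Then, as $\kappa\to0$,*

$$
\sup_{t\ge0}\Bigl|\kappa^2\max_{z}\bigl(|v(z,t)|+|\sigma(z,t)|\bigr)-\Psi(\kappa^2t)\Bigr|\to0, \tag{9}
$$

$$
\sup_{t\in\mathcal T_\kappa}\Bigl|\kappa^2v(1,t)+\Psi(\kappa^2t)\operatorname{sgn}\cos\frac{\pi t}2\Bigr|\to0, \tag{10}
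$$

*where $\mathcal T_\kappa$ is the set of times $t\ge0$ at distance at least $\sqrt\kappa$ from the odd integers.*

*Proof.* See Appendix A.7. ∎

For the free problem, let $\mathcal E(t)\triangleq\frac12\int_0^1(v^2+\sigma^2)\,\mathrm dz$ denote the energy.

**Theorem 3.2 (Free vibration).** *Consider the free problem with the Coulomb law (3), under Assumption 2.1. As $\kappa\to0$, uniformly for $\kappa^{-1}\ell^3\le t\le\kappa^{-2}\ell^{-7}$,*

$$
\frac{\mathcal E(t)}{\mathcal E(0)}\to\frac12,\qquad \max_z\bigl(|v(z,t)|+|\sigma(z,t)|\bigr)\to\frac12 .
$$

*Proof.* See Appendix A.5. ∎

Combining these theorems with Proposition 3.1 gives a statement for the dynamic friction law.

**Corollary 3.1 (Stiff FrBD friction).** *Fix $T,\delta>0$. Choose, in this order, $\kappa$ small enough, $\varepsilon$ small enough, and $k,c_i$ large enough. Under Assumption 2.1, the FrBD solutions with zero initial friction states then satisfy the conclusions of Theorems 3.1 and 3.2 with errors at most $\delta$, for $t\le T\kappa^{-2}$.*

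**Remark 3.1 (Failure of equivalent viscous damping).** For a sinusoidal standing wave of amplitude $R$, the means of $\kappa|\sigma v|$ and $v^2$ are $\kappa R^2/\pi^2$ and $R^2/4$. The method of [10] thus replaces friction by the viscous coefficient $4\kappa/\pi^2$. For $b=0$, it predicts the amplitude $\pi^2/(2\kappa)$, whereas Theorem 3.1 gives $48/(\pi\kappa^2)$. The ratio of the two diverges in the weak-friction limit, which is where the method is normally trusted.

**Remark 3.2 (Origin of the constants).** Informally, the constants arise as follows.

- Because $\varrho_n$ is antisymmetric, friction conserves the mean of $\ln|X_n|$ to first order. The geometric mean of $|\sin|$ is $1/2$, which explains Theorem 3.2.
- Once the profile is nearly a constant $R$, the string sticks during half of each cycle and can hold stress gradients up to $\kappa R$. Heave feeds the profile alternately from its two ends, until it equals $R+\kappa R|p-\frac12|$ up to an additive constant.
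- This residual stress presses the string against the wall during sliding. By Eq. (6b), the loss per cycle is $\kappa^2R/12$, to be balanced against the mean input $\int_0^1h=4/\pi$.

## 4 Conclusions

For weak tension-dependent Coulomb friction and negligible static load, the fundamental heave resonance of a uniformly curved string was shown to be bounded, with a height of order $(\mu\Theta)^{-2}$ and an explicit constant. The first-order effect of friction is to reshape the wave, and only its second-order effect limits the amplitude.

The results isolate one mechanism of the model in [1]. They do not describe the well simulated there, which has substantial weight, drag, and hydraulic coupling, and a capstan exponent of order one. Variable curvature, static loads comparable with the heave, and the long-time behaviour at fixed bristle stiffness are not covered.

## Appendix A. Technical results

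Identities involving $\chi$ or $\varrho_n$ hold for almost every ray. The inequalities deduced from them extend to all rays by continuity.

### A.1 Proof of Proposition 3.1

*Existence.* First take $f=-v/|v|_\varepsilon$. The source term is locally Lipschitz and grows linearly, uniformly in $\varepsilon$. Integration along characteristics therefore gives a global solution, bounded on each interval $[0,T]$ uniformly in $\varepsilon$. In particular, each $w^\pm$ is uniformly Lipschitz along its own characteristics.

Compare $w^+$ on two of its characteristics at distance $\delta$, at points joined by a characteristic of $w^-$. The values of $w^-$ and $a$ at these points differ by $O(\delta)$. If the difference $\Delta$ of the values of $w^+$ exceeds a fixed multiple of $\delta$, the difference of the velocities has the sign of $\Delta$. Since $v/|v|_\varepsilon$ is increasing, the derivative of $|\Delta|$ along the characteristics is then at most $C(|\Delta|+\delta)$.

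The same holds for $w^-$, and the boundary conditions pass the estimate from one family to the other. The solutions are thus Lipschitz on $[0,1]\times[0,T]$, uniformly in $\varepsilon$. As $\varepsilon\to0$, a subsequence converges uniformly, with $f$ converging weakly-$*$, and the limit satisfies Eq. (3).

*Uniqueness.* For the difference $(\tilde\sigma,\tilde v)$ of two solutions, the monotonicity of $\operatorname{Sgn}$ gives

$$
\frac{\mathrm d}{\mathrm dt}\frac12\int_0^1(\tilde\sigma^2+\tilde v^2)\le\kappa\int_0^1|\tilde\sigma\tilde v| .
$$

This proves uniqueness, and hence convergence of the whole family.

*Stiff limit.* The box $|f|\le1$, $|c_ix_i/\tau_i|\le1$ is invariant for Eq. (2), since the vector field does not point outwards on any face. The FrBD solution is therefore global, with $|\partial_tx_i|\le2/c_i$. Let $(\bar v,\bar f)$ be the regularised solution above. Since $|v|_\varepsilon\ge\sqrt\varepsilon$, the equation for $f-\bar f$ yields

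$$
|f-\bar f|\le2\mathrm e^{-k\sqrt\varepsilon t}+\frac1{\sqrt\varepsilon}\Bigl(\sup_{t'\le t}|v-\bar v|+\sum_i\frac2{c_i}+\frac{\sup|\partial_t\bar f|}{k}\Bigr).
$$

Grönwall's inequality along the characteristics gives uniform convergence on $[0,T]$ as $k,c_i\to\infty$. ∎

### A.2 Proof of Lemma 3.1

Let $M'$ be the supremum of $|A_n|$ and $|B_n|$. By Eq. (6), the change from $X_n(p)$ during the cycle is at most $2+2(\kappa+b)M'+O(\kappa^2)$. Hence $M'\le2(M_n+3)$, and the change is at most $d_n$.

Write $x=X_n(p)$ and $x'=X_n(q)$. Integrating Eq. (6) gives

$$
X_{n+1}(p)=x+h(p)-\frac\kappa2\int_0^1\bigl[(x+x')\chi_B+(x-x')\chi_A\bigr]\mathrm dq+O(\kappa d_n).
$$

Set $\varrho_n=\chi_B$ if $xx'\ge0$, and $\varrho_n=\chi_A$ otherwise. If $|x|$ and $|x'|$ differ by more than $2d_n$, both $\chi_A$ and $\chi_B$ equal the sign in Eq. (8), and the bracket equals $2x\varrho_n$. Otherwise, one of $x\pm x'$ is $O(d_n)$, and the bracket equals $2x\varrho_n+O(d_n)$. ∎

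Antisymmetry has two consequences that are used repeatedly:

$$
\int_Gr_n=O(|G^c|),\qquad \int_0^1|X_n|r_n=\frac12\iint\bigl(|X_n(p)|-|X_n(q)|\bigr)\varrho_n\ge-d_n. \tag{11}
$$

### A.3 The initial stage

The free problem is odd and homogeneous, so its data may be multiplied by $-2/\kappa$. This is done from now on. Put $n_1\triangleq\lceil\ell^2/\kappa\rceil$, and

- $n_0\triangleq\lceil1/(\kappa\ell)\rceil$ and $s_n\triangleq n$ in the forced problem;
- $n_0\triangleq0$ and $s_n\triangleq1/\kappa$ in the free problem.

In both cases,

$$
X_n(p)=2(1+o(1))\,s_n\sin\pi p+O(1),\qquad 0\le n\le n_0. \tag{12}
$$

In the forced problem, this follows by iterating Eq. (7) from $X_0=0$, because $\kappa n_0\to0$. In the free problem, it follows by tracing the rays back to $t=0$.

Define $\alpha\triangleq\mathrm e^{-40}$ and $G_1\triangleq\{p:s_{n_0}\sin\pi p\ge\ell^5\}$, so that $|G_1^c|=O(\kappa\ell^6)$.

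**Lemma A.1.** *Let $n_0\le i\le n\le n_1$.*

1. *$M_n\le40s_n$, and $X_n\ge\ell^5$ on $G_1$.*
2. *If $p\in G_1$ or $|X_i(p)|>\ell^7$, then $X_n(p)$ has the sign of $X_i(p)$, and $|X_n(p)|\ge\min\{|X_i(p)|,\alpha s_{n_0}/2\}$. If also $i\le n_1/2$, then $|X_{n_1}(p)|\ge\alpha s_{n_1}/4$.*
3. *In the free problem, the geometric mean of $X_{n_1}$ over $G_1$ is $(1+o(1))/\kappa$.*

*Proof.* Item 1 holds at $n_0$ by Eq. (12). Suppose that it holds up to $n$, so that $d_j=O(\ell^2)$ for $j\le n$. Equations (7) and (11) give

$$
\|X_{j+1}\|_{L^1}\le\|X_j\|_{L^1}+4\gamma/\pi+O(\kappa\ell^2),
$$

and hence $\|X_n\|_{L^1}\le2s_n$.

Let $g_j$ be the geometric mean of $X_j$ over $G_1$. Since $\int_0^1\ln(2\sin\pi p)\,\mathrm dp=0$, one has $g_{n_0}=(1+o(1))s_{n_0}$, and the geometric mean of $2\sin\pi p$ over $G_1$ is at least one. On $G_1$, Eq. (7) reads

$$
X_{j+1}=X_j\exp\bigl(-\kappa r_j+O(\kappa\ell^{-3})\bigr)+h .
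$$

Geometric means are superadditive, so Eq. (11) gives $g_{j+1}\ge g_j\exp(O(\kappa\ell^{-3}))+\gamma$, with equality if $\gamma=0$. As $n_1\kappa\ell^{-3}\to0$, it follows that $g_n\ge(1+o(1))s_n$, again with equality if $\gamma=0$.

The nonnegative function $\ln(40s_n/X_n)$ therefore has average at most $4$ over $G_1$. Applying Markov's inequality to it, and to $|X_n|$, shows that the sets $\{|X_n|\le2\alpha s_n\}$ and $\{|X_n|\ge16s_n\}$ each have measure at most $1/8$. By Eq. (8),

$$
r_n\le-\tfrac34\ \text{ where }|X_n|\le\alpha s_n,\qquad r_n\ge\tfrac34\ \text{ where }|X_n|\ge20s_n .
$$

The second inequality and Eq. (7) give $M_{n+1}\le40s_{n+1}$.

Suppose next that $|X_n(p)|\ge\ell^5$, and that either $h(p)X_n(p)\ge0$ or $|h(p)|\le\kappa|X_n(p)|/8$. The first inequality and Eq. (7) show that the sign of $X_n(p)$ is preserved, and

$$
|X_{n+1}(p)|\ge\min\bigl\{(1+\kappa/2)|X_n(p)|,\ \alpha s_{n+1}/2\bigr\}. \tag{13}
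$$

This applies on $G_1$, which closes the induction and proves items 1 and 3.

It also applies to $p\notin G_1$ with $|X_n(p)|>\ell^7$, because $|h(p)|\le2\kappa\ell^6$ there. Item 2 follows by iterating Eq. (13) and noting that $(1+\kappa/2)^{n_1/2}\gg s_{n_1}$. ∎

### A.4 The front

The rays outside $G_1$ could cause a loss exceeding the second-order one. The next lemma reduces their measure to $o(\kappa)$.

**Lemma A.2.** *In the forced problem, there is a phase origin $\theta_0$ with $|\theta_0|\le\kappa\ell^6$ for which $M_{n_1}\le41n_1$ and*

$$
X_{n_1}\ge\alpha n_1/6\quad\text{on}\quad G\triangleq[\kappa^{3/2},\,1-\kappa^{3/2}].
$$

*Proof.* Until the last step, $X_n$ refers to the origin zero. Extend the solution by zero to $t<0$, and define the launch values

$$
Y_n(\theta)\triangleq(-1)^nW(n+\theta,\,n+\theta-1).
$$

For $p\in[0,1]$ and $n\le n_1$, Lemmas 3.1 and A.1 give

$$
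Y_n(p)=X_n(p)+O(\ell^2),\qquad Y_n(p-1)=-X_n(p)+O(\ell^2). \tag{14}
$$

Put $\theta_1\triangleq\kappa\ell^6$. The forcing is $O(\kappa\ell^6)$ within distance $\theta_1$ of an integer phase, so Eq. (7) implies

$$
|Y_n(\theta)|\le C\mathrm e^{\kappa n}\ell^6,\qquad |\theta|\le\theta_1,\quad n\le n_1. \tag{15}
$$

Both $\theta_1$ and $1-\theta_1$ lie in $G_1$. Hence $Y_{n_1}(-\theta_1)<0<Y_{n_1}(\theta_1)$, and $Y_{n_1}$ has a zero $\theta_*\in(-\theta_1,\theta_1)$. Then $|Y_n(\theta_*)|\le2\ell^7$ for all $n\le n_1$. For $n\le n_0$ this follows from Eq. (15). For larger $n$, a violation would contradict Lemma A.1(2).

*A linear recursion.* Let $\xi=j+\theta$, with $1\le j<n_1$, $|\theta|\le\theta_1$, and $|Y_j(\theta)|\le6\ell^7$. Along this ray $|W|\le7\ell^7$, so $\chi=-1$ except where $|W^*|\le7\ell^7$. By Eq. (12) and Lemma A.1(2), the exceptional values of $\eta$ have measure at most

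$$
2\,\bigl|\{p:|X_j(p)|\le8\ell^7\}\bigr|\le\frac{C\ell^7}{\min\{j,n_0\}} .
$$

Integrating Eq. (5a) and using Eq. (5b) therefore gives

$$
Y_{j+1}(\theta)=\mathrm e^\kappa Y_j(\theta)+2\sin\pi\theta-(-1)^j\frac{\kappa+b}2J(\xi)+O\Bigl(\frac{\kappa\ell^{14}}{\min\{j,n_0\}}\Bigr), \tag{16}
$$

where

$$
J(\xi)\triangleq\int_{\xi-1}^{\xi+1}\mathrm e^{\kappa(\xi+1-\eta)/2}\,W(\eta,\xi)\,\mathrm d\eta .
$$

For every $|\theta|\le\theta_1$, the boundary terms in $J'(j+\theta)$ are $O(\mathrm e^{\kappa j}\ell^6)$ by Eqs. (5b) and (15). The interior terms are $O(\ell^2)$ by Eq. (5a). Thus $J$ varies by $O(\kappa\ell^{12}\mathrm e^{\kappa j})$ on $[j-\theta_1,j+\theta_1]$.

*Escape from the front.* Let $\theta_*+\kappa^{3/2}\le\theta\le\theta_1$ and $\Delta_n\triangleq Y_n(\theta)-Y_n(\theta_*)$. Friction changes each ray by $O(\kappa)$ in the first cycles, so $\Delta_1=O(\kappa\ell^6)$. Subtract Eq. (16) for the two rays and sum, using

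$$
\sum_{1\le j<n_1}\frac1{\min\{j,n_0\}}=O(\ell^3).
$$

This gives

$$
\mathrm e^{-\kappa n}\Delta_n=2(\sin\pi\theta-\sin\pi\theta_*)\sum_{j=2}^n\mathrm e^{-\kappa j}+O(\kappa\ell^{17}), \tag{17}
$$

for $n\le n_1$, up to and including the first index $i$ with $|\Delta_i|>4\ell^7$.

By Eq. (15), $i>n_0$. For $n\ge n_0$, the right-hand side of Eq. (17) is at least $\kappa^{1/2}/(2\ell)-O(\kappa\ell^{17})\ge\kappa$. Hence $i\le n_1/2$ and $\Delta_i>0$, so that $Y_i(\theta)>2\ell^7$. Lemma A.1(2) and Eq. (14) then give $Y_{n_1}(\theta)\ge\alpha n_1/5$.

The same argument gives $Y_{n_1}(\theta)\le-\alpha n_1/5$ for $-\theta_1\le\theta\le\theta_*-\kappa^{3/2}$. The remaining phases lie in $G_1$. Finally, with the origin $\theta_0=\theta_*$, the profile equals $Y_{n_1}(\theta_*+p)+O(\ell^2)$, and the claim follows from Eq. (14). ∎

### A.5 Formation of the square wave and proof of Theorem 3.2

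In the forced problem, $\theta_0$ and $G$ are henceforth those of Lemma A.2. In the free problem, $\theta_0=0$ and $G=G_1$. Let $R_n$ and $m_n$ be the geometric and arithmetic means of $X_n$ over $G$, and put $\bar h\triangleq4/\pi$.

**Lemma A.3.** *There are a constant $K$ and an index $n_2=n_1+O(1/\kappa)$ such that $R_{n_2}=(1+o(1))R_{n_1}$, and*

$$
M_n\le\mathrm e^{K\kappa}R_n,\qquad X_n\ge\mathrm e^{-K\kappa}R_n\ \text{ on }G, \tag{18}
$$

$$
m_{n+1}-m_n=\gamma\bigl(\bar h+o(1)\bigr)+O\bigl(\kappa(\kappa+|G^c|)\,m_n\bigr). \tag{19}
$$

*These estimates hold for all $n\ge n_2$ in the forced problem, and for $n_2\le n\le\kappa^{-2}\ell^{-7}$ in the free problem.*

*Proof.* Let $\zeta_n\triangleq\kappa^{-1}\ln(|X_n|/R_n)$ and $C_1\triangleq8\ln(246/\alpha)$. Define

$$
\Omega_{n_1}\triangleq C_1/\kappa,\qquad \Omega_{n+1}\triangleq\max\{\Omega_n-\tfrac18,\,K\},
$$

with $K$ chosen below. The following properties are proved by induction, for as long as $R_n\ge R_{n_1}/2$:

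$$
\zeta_n\le\Omega_n\ \text{ on }[0,1],\qquad X_n>0\ \text{ and }\ \zeta_n\ge-\Omega_n\ \text{ on }G,\qquad \langle\zeta_n^2\rangle_G\le\Omega_n^2/64. \tag{20}
$$

They hold at $n_1$ by Lemmas A.1 and A.2.

Assume Eq. (20) at step $n$. Then $d_n=O(\kappa R_n)$ and $h=o(\kappa R_n)$. On the set $\{\zeta_n\ge-\Omega_n\}$, Eq. (7) preserves signs and changes $\ln|X_n|$ by $-\kappa r_n+o(\kappa)$. Averaging over $G$ and using Eq. (11) gives

$$
\ln R_{n+1}-\ln R_n=o(\kappa),\qquad \zeta_{n+1}=\zeta_n-r_n+o(1). \tag{21}
$$

On the same set, Eq. (8) applies whenever $|\zeta_n(p)-\zeta_n(q)|>D$, for a constant $D$ depending only on $C_1$. Take $K\triangleq512(D+1)$.

Since $\langle\zeta_n\rangle_G=0$, antisymmetry and Jensen's inequality give

$$
2\iint_{G^2}\zeta_n(p)\varrho_n\ge\iint_{G^2}\bigl(|\zeta_n(p)-\zeta_n(q)|-2D\bigr)\ge|G|^2\bigl(\langle|\zeta_n|\rangle_G-2D\bigr).
$$

Squaring Eq. (21) therefore yields

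$$
\langle\zeta_{n+1}^2\rangle_G\le\langle\zeta_n^2\rangle_G-\tfrac12\langle|\zeta_n|\rangle_G+2D+2\le\Bigl(1-\frac1{2\Omega_n}\Bigr)\frac{\Omega_n^2}{64}+2D+2\le\frac{\Omega_{n+1}^2}{64}.
$$

By Chebyshev's inequality, $|\zeta_n|\le\Omega_n/3$ outside a set of measure $9/64+o(1)$. Hence $r_n\ge1/2$ where $\zeta_n\ge\Omega_n/2$, and $r_n\le-1/2$ at points of $G$ where $\zeta_n\le-\Omega_n/2$. These values of $\zeta_n$ move towards zero by at least $1/4$. The other values on $G$, and the other nonnegative values, move by at most $2$. Where $\zeta_n<0$, Eq. (7) gives $\zeta_{n+1}\le2$. This proves Eq. (20) at step $n+1$.

After $O(1/\kappa)$ steps $\Omega_n=K$, which defines $n_2$ and gives Eq. (18). By Eq. (21), $R_n=(1+o(1))R_{n_1}$ up to that index. Equation (19) follows by averaging Eq. (7) and using Eqs. (11) and (18).

It remains to check that $R_n\ge R_{n_1}/2$ persists. In the free problem, the relative change of $m_n$ is $O(\kappa^2\ell^6)$ per cycle, and hence $o(1)$ over the stated range. In the forced problem, Eq. (19) shows that $m_n$ increases whenever $\kappa^2m_n$ is below a positive constant. Otherwise its relative change is $O(\kappa^2)$. Since $\kappa^2m_{n_2}\to0$, it follows that $m_n\ge m_{n_2}$ for all $n\ge n_2$. ∎

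*Proof of Theorem 3.2.* At time $t$, the values of $w^+$ and $w^-$ are carried by the rays $\xi\in[t/2-1,t/2]$, which cover each phase once. By Lemmas 3.1, A.1(3), and A.3, their moduli are at most $(1+o(1))/\kappa$. Outside a set of measure $o(1)$, they equal $(1+o(1))/\kappa$.

After the factor $-2/\kappa$ is removed, this modulus is $1/2+o(1)$. The claims follow from $|v|+|\sigma|=\max|w^\pm|$, from $\mathcal E=\frac14\int_0^1(|w^+|^2+|w^-|^2)$, and from $\mathcal E(0)=1/4$. ∎

### A.6 An inequality for Lipschitz profiles

Let $\phi(p)\triangleq|p-\frac12|$. For a $1$-Lipschitz function $\psi$ on $[0,1]$, define

$$
L_\psi(p)\triangleq\int_0^1|\psi(p)-\psi(q)|\,\mathrm dq,\qquad e_\psi\triangleq\psi-\phi-\int_0^1(\psi-\phi),\qquad I_\psi\triangleq\int_0^1|e_\psi'|\,\phi .
$$

A direct computation gives $\int_0^1L_\phi=1/6$.

**Lemma A.4.** *For every such $\psi$ and every $\lambda\in\mathbb R$,*

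$$
\frac\lambda2\bigl(e_\psi(0)+e_\psi(1)\bigr)-\int_0^1L_\psi e_\psi\le-\Bigl(\lambda-\frac7{48}\Bigr)I_\psi, \tag{22}
$$

*and $\max|e_\psi|\le4\sqrt{I_\psi}$.*

*Proof.* The subscript $\psi$ is omitted. One has $0\le e'\le2$ on $H_0\triangleq[0,\frac12]$ and $-2\le e'\le0$ on $H_1\triangleq[\frac12,1]$. Let $T_i\triangleq\int_{H_i}|e'|$. Since $|e'|\le2$, it follows that $I\ge T_i^2/4$. This proves the last claim, because $\max|e|\le T_0+T_1$.

Put $\bar L\triangleq\int_0^1L$. The increasing rearrangement $\psi^\uparrow$ is $1$-Lipschitz, and the mean absolute deviation is smallest about a median. Therefore,

$$
\bar L-L(p)\le\int_0^1\bigl(2q(1-q)-\min\{q,1-q\}\bigr)\,\mathrm d\psi^\uparrow(q)\le\frac13-\frac14=\frac1{12}.
$$

Define

$$
\Phi(p)\triangleq\lambda\bigl(\tfrac12-p\bigr)-\int_0^p(L-\bar L),
$$

so that $-\Phi'\ge\lambda-\frac1{12}$. Integration by parts shows that the left-hand side of Eq. (22) equals $-\int_0^1e'\Phi$. By the signs of $e'$,

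$$
-\int_0^1e'\Phi\le-\Bigl(\lambda-\frac1{12}\Bigr)I-\Phi\bigl(\tfrac12\bigr)(T_0-T_1). \tag{23}
$$

The cross terms between $H_0$ and $H_1$ cancel in $\Phi(\frac12)$. Thus $-\Phi(\frac12)=\frac12(\delta_1-\delta_0)$, where

$$
\delta_i\triangleq\iint_{H_i^2}\bigl(|p-q|-|\psi(p)-\psi(q)|\bigr).
$$

These quantities satisfy

$$
0\le\delta_i\le\iint_{H_i^2}|e(p)-e(q)|=\int_{H_i}2\phi\bigl(\tfrac12-\phi\bigr)|e'|\le\frac{T_i}8 .
$$

By symmetry, assume $T_0\ge T_1$. The last term in Eq. (23) is then at most

$$
\frac{T_1(T_0-T_1)}{16}\le\frac{T_0^2}{64}\le\frac I{16}.
$$

Since $\frac1{12}+\frac1{16}=\frac7{48}$, Eq. (22) follows. ∎

### A.7 The second-order balance and proof of Theorem 3.1

Consider the forced problem, and let $N\triangleq\lceil\kappa^{-3/2}\rceil$.

**Lemma A.5.** *Fix $y_0>0$. Uniformly over all $n_3\ge n_2$ for which $y\triangleq\kappa^2m_{n_3}$ lies in $[y_0,13\bar h]$,*

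$$
m_{n_3+N}-m_{n_3}=N\Bigl(\bar h-\bigl(\beta+\tfrac1{12}\bigr)y+o(1)\Bigr).
$$

*Proof.* Here constants may depend on $y_0$, and $n$ ranges over the $N$ cycles starting at $n_3$.

*Step 1: rescaling.* By Eq. (19), $m_n=(1+O(\kappa^{1/2}))m_{n_3}$. Let $\Lambda\triangleq\kappa m_{n_3}=y/\kappa$, and define

$$
\hat B\triangleq\frac{B_n-m_n}\Lambda,\qquad \hat A\triangleq\frac{A_n-m_n}\Lambda,\qquad u_n\triangleq\hat B(\cdot,0),\qquad \tilde u_n\triangleq\hat B(\cdot,1).
$$

By Lemmas 3.1 and A.3, $\hat A$ and $\hat B$ are bounded on $G\times[0,1]$. Their $q$-derivatives are bounded too, apart from the jump $\kappa h/y$ of $\hat B$ at $q=p$. The values $q\notin G$ therefore contribute $O(\kappa^{3/2})$ to any integral in $q$.

On $G^2$, the functions $A_n$ and $B_n$ are positive, and Eq. (6) becomes

$$
\partial_q\hat B=-\nu\chi_B+O(\kappa^2),\qquad \chi_B\in\operatorname{Sgn}(\hat B-\hat B^*), \tag{24a}
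$$

$$
\partial_q\hat A=-\tfrac\kappa2|\hat A-\hat A^*|-\beta\kappa+O(\kappa^{3/2}), \tag{24b}
$$

where $\nu\triangleq(B_n+B_n^*)/(2m_{n_3})=1+O(\kappa^{1/2})$ is symmetric. With $L_n(p)\triangleq\int_G|\tilde u_n(p)-\tilde u_n(q)|\,\mathrm dq$, Eq. (24b) gives

$$
\hat A(\cdot,1)=\tilde u_n-\tfrac\kappa2L_n-\beta\kappa+O(\kappa^{3/2})\quad\text{on }G. \tag{25}
$$

Since $\nu\chi_B$ is antisymmetric, averaging over $G$ yields

$$
m_{n+1}-m_n=\bar h-\beta y-\frac y2\int_GL_n+o(1). \tag{26}
$$

It suffices to show that the average of $\int_GL_n$ over the $N$ cycles tends to $1/6$.

*Step 2: two energy estimates.* For $\epsilon\in\{0,1\}$, let

$$
\mathcal V_n^\epsilon\triangleq\frac12\min_{\omega\in\mathbb R}\int_G(u_n-\epsilon\phi-\omega)^2,
$$

with minimiser $\omega_n$. Put $Z(p,q)\triangleq\hat B(p,q)-\epsilon\phi(|p-q|)-\omega_n$. The function $\phi(|p-q|)$ is symmetric and equals $\phi(p)$ at both $q=0$ and $q=1$. Its $q$-derivative is $-\bar\chi$, where $\bar\chi$ is antisymmetric and $|\bar\chi|\le1$.

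Let $\mathcal D_n\triangleq\iint_{G^2}|\hat B-\hat B^*|$. Then

$$
\iint_{G^2}Z(\epsilon\bar\chi-\nu\chi_B)=\frac12\iint_{G^2}(\hat B-\hat B^*)(\epsilon\bar\chi-\nu\chi_B)\le\frac12\bigl(\epsilon-1+C\kappa^{1/2}\bigr)\mathcal D_n .
$$

Multiply Eq. (24a) by $Z$, integrate, include the jump, and then apply Eq. (25). Additive constants do not affect $\mathcal V^\epsilon_{n+1}$, so

$$
\mathcal V^\epsilon_{n+1}-\mathcal V^\epsilon_n\le\tfrac12\bigl(\epsilon-1+C\kappa^{1/2}\bigr)\mathcal D_n+\kappa P_n^\epsilon+C\kappa^{3/2}, \tag{27}
$$

where

$$
P_n^\epsilon\triangleq\frac1y\int_Gh(p)Z(p,p^-)\,\mathrm dp-\frac12\int_GL_n(p)Z(p,1)\,\mathrm dp .
$$

Both $\mathcal V_n^\epsilon$ and $P_n^\epsilon$ are bounded, and $N\kappa\ge\kappa^{-1/2}$. Summing Eq. (27), first for $\epsilon=0$ and then for $\epsilon=1$, gives

$$
\frac1N\sum_n\mathcal D_n\le C\kappa,\qquad \frac1N\sum_nP_n^1\ge-C\kappa^{1/2}. \tag{28}
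$$

*Step 3: quiet cycles.* Call a cycle *quiet* if $\mathcal D_n\le\kappa^{1/2}$. By Eq. (28), all but a fraction $O(\kappa^{1/2})$ of the cycles are quiet. It is claimed that each quiet cycle admits a $1$-Lipschitz function $\psi_n$ with

$$
\int_G\sup_q\bigl|\hat B(p,q)-\psi_n(|p-q|)\bigr|\,\mathrm dp=o(1), \tag{29}
$$

uniformly over the quiet cycles.

To see this, take any sequence of quiet cycles with $\kappa\to0$, and extend $\hat B$ by zero for $p\notin G$. These functions are bounded, uniformly Lipschitz in $q$ up to vanishing jumps, and asymptotically symmetric in $L^1$. Their translates in both variables are therefore controlled in $L^1$, and a subsequence converges in $L^1$ to a symmetric function $\bar B$.

By Eq. (24a), $\partial_q\bar B$ is a weak-$*$ limit of $-\nu\chi_B$, so it is antisymmetric and bounded by one. The symmetry of $\bar B$ then gives $\partial_p\bar B=-\partial_q\bar B$. Hence $\bar B=\psi(|p-q|)$ with $\psi$ $1$-Lipschitz. The Lipschitz bound in $q$ upgrades the convergence to that in Eq. (29), which proves the claim.

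*Step 4: identification of the profile.* In a quiet cycle, Eq. (29) at $q=0$, $q=p^-$, and $q=1$ gives

$$
P_n^1=\frac{\bar h}y\,e_{\psi_n}(0)-\frac12\int_0^1L_{\psi_n}e_{\psi_n}+o(1),\qquad \int_GL_n=\int_0^1L_{\psi_n}+o(1).
$$

Suppose that cycles $n$ and $n+1$ are both quiet. Since $u_{n+1}=\tilde u_n+O(\kappa)$, one has $\psi_{n+1}=\psi_n(1-\cdot)+o(1)$ in $L^1$, and hence uniformly. Apply Lemma A.4 with $\lambda=2\bar h/y\ge2/13$. As $\frac2{13}-\frac7{48}>\frac1{125}$,

$$
P_n^1+P_{n+1}^1\le-\frac{I_{\psi_n}}{125}+o(1).
$$

By Eq. (28), the average of $I_{\psi_n}$ over the quiet cycles therefore tends to zero. Finally,

$$
\Bigl|\int_0^1L_{\psi_n}-\frac16\Bigr|\le2\max|e_{\psi_n}|\le8\sqrt{I_{\psi_n}} ,
$$

so the average of $\int_GL_n$ tends to $1/6$. Summing Eq. (26) completes the proof. ∎

*Proof of Theorem 3.1.* Let $\Gamma\triangleq\beta+\frac1{12}$ and $y^{(j)}\triangleq\kappa^2m_{n_2+jN}$. As long as $y^{(j)}\le13\bar h$,

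$$
y^{(j+1)}=y^{(j)}+N\kappa^2\bigl(\bar h-\Gamma y^{(j)}+\epsilon_j\bigr),\qquad |\epsilon_j|\le Cy_0+o(1),
$$

with $C$ independent of $y_0$. This follows from Eq. (19) when $y^{(j)}<y_0$, and from Lemma A.5 otherwise. Consequently,

$$
\Bigl|y^{(j)}-\frac{\bar h}\Gamma\bigl(1-(1-\Gamma N\kappa^2)^j\bigr)\Bigr|\le y^{(0)}+\frac{Cy_0+o(1)}\Gamma .
$$

Here $y^{(0)}\to0$ and $\bar h/\Gamma\le12\bar h$. For small $y_0$ and $\kappa$, the condition $y^{(j)}\le13\bar h$ thus persists for all $j$.

Both $N\kappa^2$ and $n_2\kappa^2$ tend to zero, and Eq. (19) controls the variation within each group of $N$ cycles. Letting first $\kappa\to0$ and then $y_0\to0$ gives

$$
\sup_{n\ge n_2}\bigl|\kappa^2m_n-\Psi(2\kappa^2n)\bigr|\to0 .
$$

For $t\le2n_2+4$, Lemma A.1 and Eqs. (12), (20), and (21) show that $\kappa^2\max|w^\pm|=O(\kappa\ell^2)$. Moreover, $\Psi(\kappa^2t)\to0$ on this range, so Eqs. (9) and (10) hold there.

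At later times, Lemmas 3.1 and A.3 give $\max_z(|v|+|\sigma|)=(1+O(\kappa))m_n$ with $n=\lfloor t/2\rfloor$. This proves Eq. (9).

Finally, write $(t-1)/2=\theta_0+n+p$ with $p\in[0,1)$, so that $v(1,t)=(-1)^nA_n(p,p)$. If $t\in\mathcal T_\kappa$, then $p\in G$ and $(-1)^n=-\operatorname{sgn}\cos(\pi t/2)$, because $|\theta_0|\le\kappa\ell^6$. Since $A_n(p,p)=(1+O(\kappa))m_n$ on $G$, Eq. (10) follows. ∎
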